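# Universal IQP Born Machines: Exactly n − 1 Hidden Qubits, and Minimal Gate Weight n log₂3 + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the resources that an instantaneous quantum polynomial (IQP) Born machine needs in order to generate every distribution on $\{0,1\}^n$. The minimal number of hidden qubits is exactly $n-1$, for every $n\ge1$. This solves a problem of Kurkin et al. (2025a,b), who proved that $n+1$ suffice. The upper bound comes from a topological criterion for the universality of equally weighted mixtures. We also show that, however many hidden qubits a universal machine has, it needs gates acting on more than $n\log_23-1$ qubits. This bound is attained up to an additive constant with $n+4$ hidden qubits. With only $n-1$ hidden qubits, a gate acting on all $2n-1$ qubits is unavoidable.

## 1 Introduction

This paper answers a question raised by Kurkin et al. (2025a,b) about hidden units in a quantum generative model. We begin with the model, which can be described without any quantum formalism.

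Let $G=\{0,1\}^n$, with addition modulo 2. For $s\in G$ let $|s|$ be the Hamming weight, $\delta_s$ the point mass at $s$, and $\chi_s(x)=(-1)^{s\cdot x}$. The Fourier coefficients of $f:G\to\mathbb C$ are $\hat f(s)=\mathbb E_x f(x)\chi_s(x)$, where expectations are uniform. If $|f|\equiv1$, then $|\hat f|^2$ is a probability distribution on $G$. We call these distributions *pure*.

An IQP circuit (Shepherd and Bremner, 2009) consists of commuting rotation gates. With $n$ visible and $m$ hidden qubits, there is an angle $\theta_{s,r}$ for each subset $(s,r)\in G\times\{0,1\}^m$ of the qubits. The *weight* of the gate is the number $|s|+|r|$ of qubits on which it acts. If only gates of weight at most $k$ are allowed, the circuit is described by an arbitrary real polynomial of degree at most $k$,
$$\theta(x,y)=\sum_{|s|+|r|\le k}\theta_{s,r}\,\chi_s(x)\chi_r(y).$$
Measuring all qubits samples from the squared moduli of the Fourier coefficients of $e^{i\theta}$. The *Born machine* returns only the visible bits. By Parseval's identity its distribution is
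$$q(s)=\frac1{2^m}\sum_{y\in\{0,1\}^m}|\hat f_y(s)|^2,\qquad f_y(x)=e^{i\theta(x,y)}.\tag{1}$$

We write $\mathcal Q^k_{n,m}$ for the set of these distributions, and $\mathcal Q_{n,m}$ if the weight is unrestricted. Thus $\mathcal Q_{n,m}$ consists of the mixtures of $2^m$ pure distributions with *equal* weights (Kurkin et al., 2025a, Lemma 2). A machine is *universal* if it generates every distribution on $G$. The set $\mathcal Q^k_{n,m}$ is a continuous image of a torus and hence compact. For a fixed machine, universality is therefore the same as approximating every distribution arbitrarily well.

Sampling from IQP circuits is believed to be classically hard (Bremner et al., 2011), yet they can be trained on classical computers. Recio-Armengol et al. (2025) trained models with up to a thousand qubits. They also showed that the model is not universal without hidden qubits, and suggested that hidden qubits might repair this. The suggestion was confirmed by the following result.

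**Theorem 1 in Kurkin et al. (2025a).** *Every distribution on $\{0,1\}^n$ belongs to $\mathcal Q_{n,n+1}$.*

Kurkin et al. (2025b) showed in addition that one hidden qubit suffices for $n=2$. Both papers leave the minimal number in general as an open problem. Counting parameters gives no information, since a circuit without hidden qubits already has $2^n-1$ nontrivial angles.

Their proof uses the fact that every distribution on two points is pure, since
$$f=\chi_a\,e^{i\alpha\chi_{a+b}}=\cos\alpha\;\chi_a+i\sin\alpha\;\chi_b\tag{2}$$
has modulus one. The target is then split into $2^{n+1}$ two-point distributions. The alias method of Walker (1977) reduces this number to $2^n$, which saves one qubit. For $n\geq2$, two-point distributions cannot save another, because each supplies only one of the $2^n-1$ dimensions needed.

Three-point distributions would be enough, by the following theorem (see also Blagojević et al., 2019).

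**Theorem in Dobbins (2015).** *Every point of a polytope of dimension at most $Md$ is the barycenter of $M$ points lying in faces of dimension at most $d$.*

However, no distribution with exactly three support points is pure. Expanding $|f|^2=1$ shows that its three Fourier coefficients would be nonzero and pairwise orthogonal in $\mathbb C\cong\mathbb R^2$.

Our main contribution is a version of the barycenter theorem for triangles that are bent out of their faces. It shows that $n-1$ hidden qubits suffice (Corollary 2), and we prove that this is optimal (Corollary 8).

We then ask how large the gates must be. In a Boltzmann machine, hidden units make pairwise interactions sufficient (Le Roux and Bengio, 2008). For IQP Born machines we find that the minimal weight is $n\log_23+O(1)$ (Corollary 8 and Theorem 9).

## 2 Results

For nonempty $T\subseteq G$, we write $\Delta_T$ for the simplex of distributions supported in $T$, and $T+T=\{a+b:a,b\in T\}$. All homology has coefficients in $\mathbb F_2$, and $\beta(X)=\dim H_1(X)$.

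### 2.1 Hidden Qubits

**Theorem 1 (Two differences per hidden state).** *Let $p$ be a distribution on $\{0,1\}^n$ with support $S$. If $S+S$ has at most $2^{m+1}$ nonzero elements, then $p\in\mathcal Q_{n,m}$. The pure distributions in (1) can be chosen with at most four support points each.*

The cube has only $2^n-1$ nonzero elements, so we obtain:

**Corollary 2.** *For every $n\ge1$, the IQP Born machine with $n-1$ hidden qubits is universal.*

The idea of the proof is as follows. A distribution on three points $a,b,c$ becomes pure if we copy its smallest mass to $a+b+c$ and renormalize. This gives two free parameters per hidden state, but the copied masses disturb the other probabilities. We do not correct these disturbances one by one. We show instead that the mixtures cover the simplex with odd degree.

We prepare the proof with four lemmas. The first provides the bent triangles.

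**Lemma 3.** *Let $a,b,c\in G$ be distinct and $d=a+b+c$. Every distribution $q$ on $\{a,b,c,d\}$ with $q(c)=q(d)\le\min\{q(a),q(b)\}$ is pure.*

*Proof.* For angles $\xi,\psi$ put
$$f=\chi_a\left[\frac{1+\chi_{a+b}}2\,e^{i\xi}\big(\cos\psi+i\sin\psi\;\chi_{a+c}\big)+\frac{1-\chi_{a+b}}2\right].$$
This function has modulus one for both values of $\chi_{a+b}$. Its Fourier coefficients vanish except for
$$\hat f(a)=\frac{e^{i\xi}\cos\psi+1}2,\qquad \hat f(b)=\frac{e^{i\xi}\cos\psi-1}2,\qquad \hat f(c)=\hat f(d)=\frac{ie^{i\xi}\sin\psi}2.$$
In particular, $|\hat f(a)|^2-|\hat f(b)|^2=\cos\xi\cos\psi$.

Let $v=q(c)\le1/4$, and choose $\psi\in[0,\pi/2]$ with $\sin^2\psi=4v$. The numbers $q(a),q(b)$ are at least $v$ and sum to $1-2v$. Hence
$$|q(a)-q(b)|\le1-4v\le\sqrt{1-4v}=\cos\psi .$$
We can therefore choose $\xi$ with $\cos\xi\cos\psi=q(a)-q(b)$. Then $|\hat f|^2=q$. ∎

A bent triangle stays in $\Delta_T$ only if its fourth point lies in $T$. We therefore let $X_T$ be the subcomplex of $\Delta_T$ consisting of all vertices, all edges, and those triangles $\{a,b,c\}\subseteq T$ with $a+b+c\in T$. This complex is connected, and $X_T\subseteq X_{T'}$ whenever $T\subseteq T'$. It has few one-dimensional holes.

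**Lemma 4.** *Every nonempty $T\subseteq G$ satisfies $|T|+\beta(X_T)\le|T+T|$.*

*Proof.* Order $T$ linearly. For each nonzero $u\in T+T$, the edges $\{a,b\}$ with $a+b=u$ are pairwise disjoint. Among them, mark the edge that contains the smallest vertex. In total, $|T+T|-1$ edges are marked.

Let $\omega$ be a 1-cocycle, that is, an $\mathbb F_2$-valued function on edges whose sum around each triangle of $X_T$ is zero. Suppose that $\omega$ vanishes on the marked edges. We show that it vanishes on every edge, by induction on the smaller endpoint.

Let $\{a,b\}$ be unmarked, with $a<b$. The marked edge with the same sum is $\{c,d\}$ with $c<a$. Since $a+b+c=d\in T$, the triangle $\{a,b,c\}$ belongs to $X_T$. Therefore $\omega(a,b)=\omega(c,a)+\omega(c,b)$, and both terms vanish by induction.

Thus the cocycles form a space of dimension at most $|T+T|-1$. The coboundaries form a subspace of dimension $|T|-1$, and the quotient has dimension $\beta(X_T)$. ∎

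To treat unordered $M$-tuples of components we use symmetric powers. Recall that a simplicial $\mathbb F_2$-vector space $W$ is a sequence of vector spaces $W_0,W_1,\ldots$ with linear face and degeneracy maps. Its homology is taken with respect to the sum $\partial$ of the face maps. We obtain $\operatorname{Sym}^MW$ by taking the $M$-th symmetric power of each space and each map. Concretely, $\operatorname{Sym}^MW_j$ is the space of homogeneous polynomials of degree $M$ in a basis of $W_j$.

Let $K(A,r)$ be the simplicial vector space whose normalized chain complex is the vector space $A$ placed in degree $r$. We use three classical facts.

* **(F1)** Simplicial vector spaces whose normalized complexes are chain homotopy equivalent are simplicially homotopy equivalent. A functor applied in each degree preserves such equivalences (Dold, 1958; see also Weibel, 1994, Theorem 8.4.1).
* **(F2)** The homology of a degreewise tensor product is the graded tensor product of the homologies. This is the Eilenberg–Zilber theorem (Weibel, 1994, Theorem 8.5.1) combined with the Künneth formula.
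* **(F3)** The homology of $\operatorname{Sym}^iK(A,1)$ is the exterior power $\Lambda^iA$, concentrated in degree $i$. The homology of $\operatorname{Sym}^iK(A,2)$ is the divided power $\Gamma^iA$, concentrated in degree $2i$. These are the décalage isomorphisms, valid in every characteristic (Quillen, 1970; Illusie, 1971, Chapter I, Proposition 4.3.2.1).

The following consequence is standard.

**Lemma 5.** *Let $W$ be a simplicial $\mathbb F_2$-vector space with homology only in degrees 1 and 2, and let $\beta=\dim H_1(W)$. Then $H_j(\operatorname{Sym}^MW)=0$ for all $j<2M-\min\{\beta,M\}$.*

*Proof.* Over a field, every chain complex is chain homotopy equivalent to its homology. By (F1) we may thus assume that $W=K(A_1,1)\oplus K(A_2,2)$, with $\dim A_1=\beta$. Then
$$\operatorname{Sym}^MW=\bigoplus_{i=0}^M\operatorname{Sym}^iK(A_1,1)\otimes\operatorname{Sym}^{M-i}K(A_2,2).$$
By (F2) and (F3), the $i$-th summand has homology only in degree $2M-i$. If $i>\beta$, it has none, because $\Lambda^iA_1=0$. ∎

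The next lemma is the criterion for equally weighted mixtures. It makes no reference to circuits. Its proof builds chains face by face, as in homological forms of Sperner's lemma (cf. Meshulam, 2001). The identity $u^M+v^M=(u+v)^M$ lets us keep these chains inside a subcomplex to which Lemma 5 applies.

**Lemma 6.** *Let $S$ be a finite set and $M=2^m$. For each nonempty $T\subseteq S$, let $Y_T$ be a nonempty connected finite simplicial complex of dimension at most two. Let $\phi:Y_S\to\Delta_S$ be continuous, and assume:*

1. *$Y_T\subseteq Y_{T'}$ whenever $T\subseteq T'$;*
2. *$\phi(Y_T)\subseteq\Delta_T$ for all $T$;*
3. *$|T|+\beta(Y_T)\le2M+1$ whenever $|T|\ge M+2$.*

*Then every $p\in\Delta_S$ equals $\frac1M\big(\phi(z_1)+\dots+\phi(z_M)\big)$ for some $z_1,\dots,z_M\in Y_S$.*

*Proof.* Let $R\subseteq\Delta_S$ be the set of all such averages. It is compact.

**1.** Let $V_j(T)$ be the $\mathbb F_2$-vector space whose basis is the set of singular $j$-simplices of $Y_T$. Let $W_j(T)$ be the subspace of sums of an even number of simplices. Faces and degeneracies send simplices to simplices, so $W(T)\subseteq V(T)$ are simplicial vector spaces.

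Their quotient is the constant simplicial vector space $\mathbb F_2$. The long exact sequence therefore identifies the homology of $W(T)$ with the reduced homology of $Y_T$, which lies in degrees 1 and 2.

Put
$$L(T)=\operatorname{Sym}^MW(T)\ \subseteq\ P(T)=\operatorname{Sym}^MV(T).$$
Both families increase with $T$. For $|T|\ge2$, Lemma 5 gives
$$H_{|T|-2}\big(L(T)\big)=0.\tag{3}$$
Indeed, if $|T|\le M+1$, then $|T|-2<M$. Otherwise $|T|-2<2M-\beta(Y_T)$ by assumption 3.

**2.** For each $s\in S$ choose a vertex $v_s$ of $Y_{\{s\}}$, and put $c_{\{s\}}=v_s^M\in P_0(\{s\})$. By induction on $|T|\ge2$ we construct $c_T\in L_{|T|-1}(T)$ with
$$\partial c_T=\sum_{s\in T}c_{T\setminus\{s\}}.\tag{4}$$
By (3), it is enough to check that the right side is a cycle of $L(T)$.

For $T=\{s,t\}$ the right side is
$$v_s^M+v_t^M=(v_s+v_t)^M,$$
since $M$ is a power of two. This belongs to $L_0(T)$ because $v_s+v_t\in W_0(T)$, and every element of degree zero is a cycle.

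For $|T|\ge3$, each summand belongs to $L_{|T|-2}(T)$ by induction. In the boundary of the sum every $c_{T\setminus\{s,t\}}$ occurs twice, so the boundary is zero.

**3.** The monomials $\sigma_1\cdots\sigma_M$ in singular $j$-simplices form a basis of $P_j(S)$. Send such a monomial to the singular simplex
$$z\longmapsto\frac1M\sum_{i=1}^M\phi(\sigma_i(z))$$
of $R$, where the average is taken in $\mathbb R^S$. This does not depend on the order of the factors, and it commutes with taking faces. Extending $\mathbb F_2$-linearly gives a chain map from $P(S)$ to the singular chains of $R$.

Let $\gamma_T$ be the image of $c_T$. By assumption 2 it is a chain in $R\cap\Delta_T$. Moreover, $\gamma_{\{s\}}$ is the point $\delta_s$, and (4) gives
$$\partial\gamma_T=\sum_{s\in T}\gamma_{T\setminus\{s\}}.\tag{5}$$

**4.** By (5), $\gamma_T$ defines a class in $H_{|T|-1}(\Delta_T,\partial\Delta_T)$. We show by induction that this class is nonzero. For $|T|=1$ this is clear.

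For $|T|\ge2$, fix $s\in T$, and let $F$ be the union of the facets $\Delta_{T\setminus\{t\}}$ with $t\ne s$. The boundary map of the triple, followed by excision, gives
$$H_{|T|-1}(\Delta_T,\partial\Delta_T)\longrightarrow H_{|T|-2}(\partial\Delta_T,F)\cong H_{|T|-2}\big(\Delta_{T\setminus\{s\}},\partial\Delta_{T\setminus\{s\}}\big).$$
By (5), this map sends $[\gamma_T]$ to $[\gamma_{T\setminus\{s\}}]\neq0$.

**5.** Suppose that a point $p$ in the relative interior of $\Delta_S$ is not in $R$. Then $\gamma_S$ is a chain in $\Delta_S\setminus\{p\}$. This space deformation retracts onto $\partial\Delta_S$, so $[\gamma_S]=0$, contrary to item 4. Thus $R$ contains the relative interior. Being closed, it equals $\Delta_S$. ∎

*Proof of Theorem 1.* We apply Lemma 6 with $Y_T=X_T$ for $T\subseteq S$. Let $\phi$ be the identity on vertices and edges. On a triangle $\{a,b,c\}$ of $X_S$, define
$$\phi(z)=\frac{z+t\,\delta_{a+b+c}}{1+t},\qquad t=\min\{z(a),z(b),z(c)\}.$$
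Since $t=0$ on the boundary of the triangle, $\phi$ is well defined and continuous. By (2) and Lemma 3, all its values are pure and have at most four support points.

Assumptions 1 and 2 hold by the definition of $X_T$. Assumption 3 follows from Lemma 4:
$$|T|+\beta(X_T)\le|T+T|\le|S+S|\le2^{m+1}+1.$$
Hence $p$ is an equally weighted mixture of $2^m$ pure distributions, and $p\in\mathcal Q_{n,m}$ by (1). ∎

We add a remark on parameters. Once its support is fixed, each component is described by at most two angles. Apart from these discrete choices, Corollary 2 therefore uses at most $2^n$ real parameters. This is one more than the dimension of the simplex.

### 2.2 Lower Bounds and Gate Weights

A single inequality constrains both the number of hidden qubits and the weight of the gates.

**Theorem 7 (A necessary condition for universality).** *If $\mathcal Q^k_{n,m}$ contains every distribution on $\{0,1\}^n$, then*
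$$\sum_{s:\,s_1=1}\max\big\{2^{-m},\,2^{|s|-k}\big\}\le1.\tag{6}$$

**Corollary 8.** *Let $n\ge1$.*

1. *The minimal number of hidden qubits of a universal IQP Born machine is exactly $n-1$.*
2. *For every $m$, universality requires $k\ge(n-1)\log_23+1$.*
3. *For $m=n-1$, universality requires $k\ge2n-1$.*

*Proof.* The sum in (6) has $2^{n-1}$ terms, each at least $2^{-m}$. Hence $m\ge n-1$, and Corollary 2 gives the first claim. The second follows from $\sum_{s_1=1}2^{|s|}=2\cdot3^{n-1}$. If $m=n-1$, every term in (6) must equal $2^{-m}$. The term $s=(1,\dots,1)$ then gives $k\ge n+m$. ∎

To prove Theorem 7 we use a target with one dominant outcome and many rare outcomes, whose probabilities have different orders of magnitude. Each rare outcome will need its own set of hidden states. Gates of low weight cannot single out small sets of hidden states.

*Proof of Theorem 7.* Enumerate $G_1=\{s:s_1=1\}$ as $s^1,\dots,s^{2^{n-1}}$. For small $\varepsilon>0$, let $p_\varepsilon(s^j)=\varepsilon^j$, and put the remaining mass on $0$. Let $\theta$ be a polynomial of degree at most $k$ that generates $p_\varepsilon$. We keep $n,m,k$ fixed and let $\varepsilon\to0$. Write $e_1=(1,0,\dots,0)$.

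**1.** By (1), each $\hat f_y$ is supported in $\{0\}\cup G_1$, and
$$\sum_{s\in G_1}|\hat f_y(s)|^2\le2^{m+1}\varepsilon<1.$$
We can therefore write $f_y=e^{i\tau_y}(\cos\alpha_y+g_y)$, where $\alpha_y\in[0,\pi/2)$, $\sin^2\alpha_y\le2^{m+1}\varepsilon$, and $\hat g_y$ is supported in $G_1$.

The last property means that $g_y(x+e_1)=-g_y(x)$. Hence $|\cos\alpha_y\pm g_y(x)|=1$ for both signs. Since $\cos\alpha_y>0$, the number $g_y(x)$ is purely imaginary, with modulus $\sin\alpha_y$. Consequently
$$f_y(x)=\exp\big(i\tau_y+i\alpha_yB_y(x)\big),\tag{7}$$
where $B_y:G\to\{-1,1\}$ satisfies $B_y(x+e_1)=-B_y(x)$. If $\alpha_y=0$, we take $B_y=\chi_{e_1}$.

**2.** Put $\eta(x,y)=\alpha_yB_y(x)$. We claim that $\eta$ has degree at most $k$ when $\varepsilon$ is small. By (7), the function
$$\theta(x,y)-\theta(x+e_1,y)-2\eta(x,y)$$
takes values in $2\pi\mathbb Z$. Expand it as a multilinear polynomial in its $n+m$ variables with values in $\{0,1\}$. By Möbius inversion, each coefficient is a signed sum of at most $2^{n+m}$ values, and so lies in $2\pi\mathbb Z$.

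In degrees above $k$, the coefficients are those of $-2\eta$. Their absolute values are at most $2^{n+m+1}\max_y\alpha_y$, which is less than $2\pi$ for small $\varepsilon$. They must therefore vanish, which proves the claim.

**3.** For $s\in G_1$, let $a_s(y)=\alpha_y\hat B_y(s)$ be the coefficient of $\chi_s(x)$ in $\eta$. We have $p_\varepsilon(s)=\mathbb E_y\sin^2\alpha_y\,\hat B_y(s)^2$, and all $\alpha_y$ tend to zero. Hence
$$\|a_{s^j}\|^2:=\mathbb E_y\,a_{s^j}(y)^2=(1+o(1))\,\varepsilon^j.$$
Choose a sequence $\varepsilon\to0$ along which every $a_s/\|a_s\|$ converges to a function $u_s$ of norm one.

The supports of the $u_s$ are pairwise disjoint. Suppose, to the contrary, that $u_{s^i}(y)$ and $u_{s^j}(y)$ are both nonzero, with $i<j$. Then the ratio
$$\frac{|a_{s^j}(y)|}{|a_{s^i}(y)|}=\frac{|\hat B_y(s^j)|}{|\hat B_y(s^i)|}$$
is eventually defined and positive, and it tends to zero. But every nonzero Fourier coefficient of a sign function on $G$ has modulus between $2^{-n}$ and $1$. The ratio is thus at least $2^{-n}$, a contradiction.

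**4.** By item 2, $a_s$ has degree at most $k-|s|$ in $y$, and so does $u_s$. A nonzero polynomial of degree at most $d$ is nonzero on at least a fraction $2^{-d}$ of the cube (Nisan and Szegedy, 1994). To see this, take a monomial of maximal degree. It survives every assignment of the variables that it does not contain.

The support of $u_s$ also contains at least one of the $2^m$ points. It therefore occupies a fraction at least $\max\{2^{-m},2^{|s|-k}\}$ of the hidden cube. Disjointness gives (6). ∎

The coefficient $\log_23$ in Corollary 8 is optimal.

**Theorem 9 (Universal machines with nearly minimal gate weight).** *Let $m=n+4$ and $k=\lceil n\log_23\rceil+6$. Then $\mathcal Q^k_{n,m}$ contains every distribution on $\{0,1\}^n$.*

The construction is an alias method with cells of unequal size. A two-point distribution on $\{s,h\}$ will occupy a subcube of hidden states of relative size
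$$w(s,h)=\max\big\{2^{-m},\,2^{|s+h|-k}\big\}.$$
Distant pairs need large cells, so the pairs must be chosen with care. With $m,k$ as in the theorem, the next lemma makes this choice.

**Lemma 10.** *For every distribution $p$ on $G$ there is a rooted tree with vertex set $G$ such that every $h\in G$ satisfies*
$$\operatorname{load}(h):=\sum_{s\text{ a child of }h}w(s,h)\le p(h).$$

*Proof.* Define
$$b(s)=2^{-m}+4\sum_hp(h)\,2^{|s+h|-k}.$$
We have $\sum_u2^{|u|}=3^n$, $2^{n-m}=1/16$ and $3^n2^{-k}\le1/64$. Therefore
$$\sum_sb(s)\le\frac18,\qquad \sum_hw(s,h)\le\frac18\quad\text{for every }s.\tag{8}$$

Start with the forest in which every point is a root. We join trees one at a time and maintain two properties: $\operatorname{load}(h)\le p(h)$ for all $h$, and $w(s,h)\le b(s)$ whenever $s$ is a child of $h$. By (8), the second property keeps the total load at most $1/8$.

If at least two trees remain, one of them has $p$-mass at most $1/2$. Let $s$ be its root. Call $h$ *blocked* if $p(h)<\operatorname{load}(h)+w(s,h)$. By (8), the blocked points have total mass at most $1/4$. The set $A$ of unblocked points outside the tree of $s$ thus has mass at least $1/4$.

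Choose $h\in A$ closest to $s$ in Hamming distance. Then
$$2^{|s+h|-k}\le\frac1{p(A)}\sum_{h'\in A}p(h')\,2^{|s+h'|-k}\le4\sum_{h'}p(h')\,2^{|s+h'|-k},$$
so $w(s,h)\le b(s)$. Making $s$ a child of $h$ preserves both properties and reduces the number of trees. ∎

*Proof of Theorem 9.* Fix $p$, and take the tree of Lemma 10.

**1.** Start with the residual measure $\rho=p$. Visit the vertices other than the root, children before parents. At a vertex $s$ with parent $h$, let $t\in[0,2^{-m})$ be the remainder of $\rho(s)$ modulo $2^{-m}$. Subtract from $\rho$ the measure
$$t\,\delta_s+\big(w(s,h)-t\big)\,\delta_h.$$
This is $w(s,h)$ times a distribution on $\{s,h\}$.

The residual stays nonnegative. The children of a vertex remove at most its load, and its own visit removes only a remainder of what is left.

At the end, $\rho$ is a multiple of $2^{-m}$ at every vertex other than the root. The same holds at the root, because the total mass removed is a multiple of $2^{-m}$. Split $\rho$ into point masses of weight $2^{-m}$.

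**2.** We have written $p$ as a mixture whose weights have the form $2^{-\ell}$, with $0\le\ell\le m$. List the weights in decreasing order, and assign to them consecutive lexicographic intervals of $\{0,1\}^m$ of the corresponding sizes. The interval $C$ assigned to a weight $2^{-\ell}$ is a subcube that fixes $\ell$ bits. Its indicator $\mathbf 1_C$ has degree $\ell$.

**3.** To a component on $\{s,h\}$ with subcube $C$, assign the polynomial
$$\mathbf 1_C(y)\Big(\pi\sum_jh_jx_j+\alpha\,\chi_{s+h}(x)\Big),$$
where $\alpha$ is chosen according to (2). Here $\ell=\min\{m,k-|s+h|\}$ and $s\ne h$, so the degree is at most $\ell+|s+h|\le k$.

To a point mass at $h$, assign $\mathbf 1_C(y)\,\pi\sum_jh_jx_j$. This has degree at most $m+1\le k$.

Let $\theta$ be the sum of all these polynomials. For each $y$, the distribution $|\hat f_y|^2$ is the component whose subcube contains $y$. By (1), $\theta$ generates $p$. ∎

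We end with two remarks.

First, an equally weighted ensemble of $M$ circuits without hidden qubits is universal if and only if $M\ge2^{n-1}$, whether or not $M$ is a power of two. Items 1 and 3 in the proof of Theorem 7 apply to any $M$. They produce $2^{n-1}$ disjoint nonempty sets of components, which proves necessity. For sufficiency, let $M>2^{n-1}$. Corollary 2 gives a pure $q$ with $q\le2^{n-1}p\le Mp$. Then $(Mp-q)/(M-1)$ is a distribution, and induction on $M$ applies.

Second, our lower bounds concern one machine that must reach every accuracy. If the machine may depend on a fixed tolerance, smaller gates suffice. The rounding construction of Kurkin et al. (2025a, Lemma 1) has total variation error $O(2^{n-m})$. It uses only point masses, and so needs weight at most $m+1$.

## 3 Conclusion

An IQP Born machine on $n$ visible qubits, with unrestricted gates, is universal if and only if it has at least $n-1$ hidden qubits. This settles the problem of Kurkin et al. (2025a,b) for every $n$. The optimal machine has a quarter as many hidden states as their construction, and each hidden state produces at most four outcomes.

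The smallest gate weight for which some number of hidden qubits gives universality lies between $n\log_23-1$ and $n\log_23+7$. For large $n$ the two resources cannot be minimized together. With $n-1$ hidden qubits the weight must be $2n-1$, while five further hidden qubits bring it within a constant of its minimum.

We have not determined this additive constant, nor the minimal weight for $n\le m\le n+3$. Also, Theorem 1 is an existence result. We do not know whether the parameters of a machine with $n-1$ hidden qubits can be computed in time polynomial in $2^n$ and the number of digits of precision.
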